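# Limits of the Low-Frequency Bias in Convolutional Decoder Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang et al. (2023) showed that the second moment of the frequency response of a random convolutional decoder peaks at the fundamental (zero) frequency. They argued that a deep decoder therefore almost certainly favors low frequencies. We determine how far this statement about averages extends to individual networks, by studying the almost-sure growth rate $\lambda(\omega)$ of each frequency in their linear model. First, we prove the lower bound $\lambda(\omega)\ge\lambda(0)+c|\omega|$ near zero. It holds at every width and every weight mean, provided the weight density has exponential tails and is bounded below near the origin. The fundamental frequency is thus a strict local *minimum*. Second, we derive exact rates for Gaussian weights. At zero mean, the fundamental frequency is a global minimum. Third, we find the sharp range in which it does dominate. With $C$ channels and normalized squared mean $\theta>1$, it dominates up to image size $\exp\{C(\theta-1-\log\theta)/2+o(C)\}$ and no further.

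## 1. Introduction

We study which frequencies survive in a deep, randomly initialized convolutional decoder. Tang et al. (2023) wrote its response at frequency $\omega$ as a product of $L$ random matrices and computed the second moment of this product. They noted that a moment does not describe a specific network. In their Appendix B.1, they appealed to the law of large numbers to argue that the same preference for low frequencies emerges almost certainly with depth.

We work in the same model, with $C$ channels and $K\times K$ kernels, and prove the following results.

- *A notch at the fundamental frequency.* Log-concave weight distributions obey a dichotomy. If the weights have a single sign, no frequency grows faster than the fundamental one. If both signs occur, however unevenly, every sufficiently small nonzero frequency grows strictly faster, by an amount of order $|\omega|$. We call this V-shaped minimum the notch. It is present for every Gaussian initialization.

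- *Exact growth rates.* For Gaussian weights and any width, we compute the rate of the fundamental frequency at every mean, and the rate of every frequency at zero mean. A zero-mean decoder is a band-pass filter, although its second moment is flat.

- *A critical image size.* An $M\times M$ image contains only multiples of the frequency $2\pi/M$, so it can miss a narrow notch. We compute the width of the notch to exponential order in $C$. This gives matching upper and lower bounds on the image size up to which the fundamental frequency dominates.

Like the theorem they examine, these results concern linear layers with circular padding. Depth always tends to infinity first.

**Two measures of strength.** For a response $\mathbb T_L$, Tang et al. measure $\log\mathbb E\|\mathbb T_L\|^2$, whereas the law of large numbers selects $\mathbb E\log\|\mathbb T_L\|^2$. The gap between the two depends on the frequency. The response is real at $\omega=0$ and complex nearby, and a real random number comes close to zero much more often than a complex one. A second moment does not register these near-cancellations.

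## 2. Related work

The closest work is Theorem 4.2 of Tang et al. (2023), together with its multichannel version in their appendix. Xiao et al. (2018) studied Fourier modes of feature covariances at infinite width. Daniely and Mehalel (2026) bounded the singular values of one random, width-reducing convolutional layer between absolute constants, when the width is at least logarithmic in the image size. Matveev et al. (2026) examined joint depth-width effects numerically. These works do not order frequencies by their almost-sure growth.

That growth rate is a top Lyapunov exponent (Furstenberg and Kesten, 1960). Newman (1986), Forrester (2013) and Kargin (2014) computed it for centered Gaussian matrices that are invariant under right rotations, where the one-step growth is independent of the current direction. Their formulas give the cases $\mu=0$, $\rho\in\{0,\pm1\}$ below, and hence already imply a gap between those special frequencies. **The other cases lack this invariance.** To our knowledge, our formulas for them are new. Explicit stationary laws for a different, $2\times2$ family were found by Marklof et al. (2008). Exponents of positive matrices vary analytically (Ruelle, 1979), and a different singularity is known for certain $2\times2$ products (Genovese et al., 2017).

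Several of our tools are borrowed. Lemma A.1 pairs a direction with a stationary direction of the transposed product, as in Benoist and Quint (2016). Lemma A.2 uses the squaring argument of Kingman (1962). Linear growth of a logarithmic potential off the real axis is familiar from the formula of Thouless (1972). The value $\theta=1$ is the outlier threshold for rank-one perturbations of i.i.d. matrices (Tao, 2013).

## 3. Growth in the frequency domain

**Preliminary 1, frequency response.** Each layer has $C\ge1$ input and output channels, kernel size $K\ge2$, stride one and circular padding. Biases contribute only an input-independent term, and we set them to zero. Layer $l$ has weight matrices $W^{(l)}_t\in\mathbb R^{C\times C}$, indexed by $t\in\{-\frac{K-1}2,\dots,\frac{K-1}2\}^2$. Up to a scalar phase, the network multiplies the Fourier component at $\omega\in[-\pi,\pi]^2$ by
$$\mathbb T_L(\omega)=T_L(\omega)\cdots T_1(\omega),\qquad T_l(\omega)=\sum_t W^{(l)}_te^{it\cdot\omega}$$
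(Tang et al., 2023, Corollary 3.3). The frequencies of an $M\times M$ image form the grid $\Omega_M=\frac{2\pi}M\mathbb Z^2\cap(-\pi,\pi]^2$.

**Assumption 3.1.** *The weights are i.i.d. with a density $p$ satisfying $p(s)\le ae^{-|s|/a}$ for some $a>0$.*

**Preliminary 2, growth rate.** By the Furstenberg–Kesten theorem,
$$\lambda(\omega)=\lim_{L\to\infty}L^{-1}\log\|\mathbb T_L(\omega)\|$$
exists almost surely. It equals both the limit and the infimum of the corresponding expectations. By Lemma A.1, every fixed nonzero input component at $\omega$ grows at exactly this rate.

### 3.1 Gaussian weights

For weights distributed as $\mathcal N(\mu,\sigma^2)$, we may assume $\mu\ge0$. Define
$$\theta=\frac{CK^2\mu^2}{\sigma^2},\qquad R(\omega)=\frac1{K^2}\sum_te^{it\cdot\omega}=\prod_{j=1}^2\frac{\sin(K\omega_j/2)}{K\sin(\omega_j/2)},\qquad\rho(\omega)=R(2\omega).$$
Here $|R|=1$ only at $\omega=0$, and $|\rho|=1$ only on $\{0,\pm\pi\}^2$. Let $\mathbf e=C^{-1/2}(1,\dots,1)^\top$, and let $G,G'$ be independent matrices of standard real Gaussians. Comparing means and covariances gives
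$$\frac{T_l(\omega)}{K\sigma}\overset d=\sqrt{\theta C}\,R\,\mathbf e\mathbf e^\top+\sqrt{\tfrac{1+\rho}2}\,G+i\sqrt{\tfrac{1-\rho}2}\,G'.\tag{1}$$
For $C=1$, the theorem of Tang et al. reads $\mathbb E|\mathbb T_L|^2=(K\sigma)^{2L}(1+\theta R^2)^L$. If $\mu\ne0$, this has its unique maximum at $\omega=0$.

## 4. Limits of the low-frequency bias

### 4.1 Effects of the signs of the weights

**Theorem 4.1.** (Proof in Appendix A.1) *Under Assumption 3.1, the following hold for all $C\ge1$ and $K\ge2$.*

*(a) If $p$ is supported in $[0,\infty)$ or in $(-\infty,0]$, then $\lambda(\omega)\le\lambda(0)$ for all $\omega$.*

*(b) If $p$ is bounded below by a positive constant near $0$, there are $c,\omega_0>0$, depending on $p,C,K$, such that*
$$c|\omega|\le\lambda(\omega)-\lambda(0)\le|\omega|/c\qquad\text{for }|\omega|\le\omega_0.$$

Every log-concave density satisfies Assumption 3.1 and falls into exactly one of these cases. This includes Gaussian, truncated Gaussian and uniform initializations with any mean.

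**(Conclusion)** In case (b), let $M$ be large enough that $\Omega_M$ contains a point with $\omega_0/2\le|\omega|\le\omega_0$. Fix an input with no vanishing Fourier component. Then the share of output energy in the entire band $|\omega|\le c^2\omega_0/4$ almost surely tends to zero exponentially in $L$. No choice of Gaussian mean or of width prevents this.

### 4.2 Effects of Gaussian initialization

Write $m=C/2$. Let $\psi$ be the digamma function, and let $(a)_j=a(a+1)\cdots(a+j-1)$.

**Theorem 4.2.** (Proof in Appendix A.2) *Let the weights be Gaussian. Below, $J$ takes values in $\{0,1,2,\dots\}$.*

*(a) For every $\mu$,*
$$\lambda(0)=\log(\sqrt2K\sigma)+\tfrac12\mathbb E\,\psi(m+J),\qquad\mathbb P(J=j)\propto\frac{(1/2)_j}{(m)_j}\frac{(\theta m)^j}{j!}.$$

*(b) Let $\mu=0$. If $|\rho(\omega)|=1$, then $\lambda(\omega)=\lambda(0)$. Otherwise,*
$$\lambda(\omega)-\lambda(0)=\tfrac14\mathbb E\big[\psi(m+J+\tfrac12)-\psi(m+J)\big],\qquad\mathbb P(J=j)\propto\frac{(m)_j}{(m+\frac12)_j}\rho^{2j}.$$
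*This difference is positive and strictly decreasing in $|\rho|$.*

**(Conclusion)** At zero mean, the slowest frequencies are the fundamental one and the three other points of $\{0,\pi\}^2$. The fastest are the zeros of $R(2\omega)$. For $3\times3$ kernels, these have period 3 or 6 pixels along one axis.

### 4.3 Effects of the width and the image size

Define $I(\theta)=\frac12(\theta-1-\log\theta)$ for $\theta\ge1$, and $I(\theta)=0$ for $0\le\theta\le1$.

**Theorem 4.3.** (Proof in Appendices A.3 and A.4) *Let the weights be Gaussian, fix $K$ and $\theta$, and let $C\to\infty$.*

*(a) If $\theta>1$, then along every sequence of nonzero frequencies $\omega\to0$,*
$$\lambda(\omega)-\lambda(0)=|\omega|\,e^{-CI(\theta)+o(C)}-\Big(\frac{K^2-1}{24}+o(1)\Big)|\omega|^2.$$

*(b) If $\theta<1$, then for every fixed $\omega\notin\{0,\pm\pi\}^2$,*
$$2C\big(\lambda(\omega)-\lambda(0)\big)\longrightarrow\frac12+\frac1{1-\theta R(\omega)^2}-\frac1{1-\theta}.$$

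In (a), the quadratic term is the low-frequency preference found by Tang et al., and the linear term is the notch. We say that the fundamental frequency *dominates at size $M$* if $\lambda(0)>\lambda(\omega)$ for every nonzero $\omega\in\Omega_M$.

**Corollary 4.4.** (Proof in Appendix A.5) *Fix $\theta>1$ and $\delta>0$. For all large $C$, the fundamental frequency dominates at every size $M\le e^{C(I(\theta)-\delta)}$ and at no size $M\ge e^{C(I(\theta)+\delta)}$.*

*If instead $\theta<1$, there is $M_0(\theta,K)$ such that dominance fails at each fixed $M\ge M_0$ for all large $C$. For $\theta<1/3$, one can take $M_0=3$.*

**(Conclusion)** For $\theta>1$, the second-moment prediction of the dominant frequency can be upgraded to an almost-sure theorem. On large images, $(1+o(1))\log M/I(\theta)$ channels are necessary and sufficient for this upgrade.

## 5. Worked examples

These examples are evaluations of the formulas, not simulations.

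- **One channel.** Equation (6) below gives the slope of the notch for Gaussian weights:
$$\lambda(\omega)-\lambda(0)=e^{-\theta/2}\sqrt{(K^2-1)/12}\;|\omega|+o(|\omega|).$$
For $\mu=0$ and $K=3$, the energy at $(2\pi/3,0)$ outgrows that at zero by a factor $2^{L+o(L)}$, although the two responses have equal second moments.

- **A small mean.** Let $K=3$ and $\theta=1/2$. The limit in Theorem 4.3(b) is positive exactly when $R^2>2/3$. Dominance therefore fails in wide networks at each size $M\ge9$.

- **A large mean.** One experiment of Tang et al. uses $C=16$, $K=9$, $\mu=0.001$ and $\sigma=0.01$. Then $\theta\approx13$ and $CI(\theta)\approx75$. The asymptotic critical size is far beyond any image, which is consistent with the low-frequency bias they observed.

## 6. Conclusion

We have determined when the fundamental frequency dominates an individual deep linear decoder. For the usual two-signed initializations, it is always a strict local minimum of the growth rate. In wide Gaussian networks with $\theta>1$, it dominates up to a sharp, exponentially large image size. We have not treated the wide limit at $\theta=1$, and our proofs do not cover ReLU layers, zero-padding or trained weights.

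## Appendix A. Proofs

We begin with two general lemmas. Unit vectors are complex unless stated otherwise, and $x^\top y$ is the bilinear product. The letter $c$ denotes positive constants that may change between occurrences.

Call a random $C\times C$ matrix $T$ *regular*, with constant $\kappa$, if $\mathbb E\|T\|^2<\infty$ and
$$\mathbb P(|x^\top Ty|\le s)\le\kappa s\quad\text{for all unit }x,y\text{ and all }s>0.$$
Each moment of the negative parts of $\log|x^\top Ty|$ and $\log|Ty|$ is then bounded in terms of $\kappa$. The matrix $T_l(\omega)$ is regular with $\kappa=2C\sup p$. To see this, condition on all weights except one in an entry $(j,k)$ with $|x_jy_k|\ge1/C$.

A random unit vector $y$, independent of $T$, is *stationary* for $T$ if $Ty/|Ty|$ has the law of $y$. Such a vector exists because this chain is Feller on a compact sphere. It can be chosen real if $T$ is real. We write $\lambda(T)$ for the top exponent of i.i.d. copies $T_l$ of $T$.

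**Lemma A.1.** *Let $T$ and $A$ be regular.*

*(i) For every unit $y$, we have $\mathbb E\log|T_n\cdots T_1y|\ge(n-1)\lambda(T)-c(\kappa)$, and $n^{-1}\log|T_n\cdots T_1y|\to\lambda(T)$ almost surely.*

*(ii) If $y$ is stationary for $T$, then $\lambda(T)=\mathbb E\log|Ty|$.*

*(iii) If also $x$ is stationary for $A^\top$, and $x$, $y$, $(A,T)$ are independent, then*
$$\lambda(T)-\lambda(A)=\mathbb E\big[\log|x^\top Ty|-\log|x^\top Ay|\big].\tag{2}$$

*Proof.* A top singular vector of $T_n\cdots T_2$ gives a unit $x_n$, independent of $T_1$, such that
$$|T_n\cdots T_1y|\ge\|T_n\cdots T_2\|\,|x_n^\top T_1y|.$$
Taking expected logarithms proves the first claim. By Borel–Cantelli, $|x_n^\top T_1y|\ge n^{-2}$ eventually, which proves the second.

For stationary $y$, the expectation in (i) equals $n\,\mathbb E\log|Ty|$. It is also at most $n\lambda(T)+o(n)$, so (ii) follows.

For (iii), stationarity gives
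$$\mathbb E\log|x^\top Ty|=\lambda(T)+\mathbb E\log|x^\top y|,\qquad\mathbb E\log|x^\top Ay|=\lambda(A^\top)+\mathbb E\log|x^\top y|.$$
All terms are finite by regularity, and $\lambda(A^\top)=\lambda(A)$. ∎

The quantity $\zeta(y)=|y\wedge\bar y|/|y|^2$ measures how far a direction is from being real.

**Lemma A.2.** *Let $A,T$ be regular, with $A$ real. For i.i.d. copies of the pair, put $P=A_n\cdots A_1$ and $P'=T_n\cdots T_1$. Given $\varepsilon,\gamma>0$, define*
$$\xi=\log\frac{2(\|\wedge^2P\|+\gamma)}{|Py|^2},\qquad\xi'=\log_+\frac{4\|P'-P\|}{\varepsilon|Py|}.$$
*Suppose $\mathbb E\xi\le-1$ and $\mathbb E(\xi^2+\xi'^2)\le H$ for every fixed unit $y$. Then every $y$ stationary for $T$ satisfies $\mathbb P(\zeta(y)\le e^H\varepsilon)\ge1/2$.*

*Proof.* The function $|x\wedge y|/(|x||y|)$ is a metric on projective space and is at most $|x-y|/|y|$. Since $P$ is real,
$$\zeta(P'y)\le\frac{\|\wedge^2P\|}{|Py|^2}\zeta(y)+\frac{2\|P'-P\|}{|Py|}.$$
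Hence the bounded function $\ell=\log_+(\zeta/\varepsilon)$ satisfies $\ell(P'y)^2\le(\ell(y)+\xi)^2+\xi'^2$. Taking stationary expectations gives $2\mathbb E\ell\le H$. Markov's inequality completes the proof. ∎

### A.1 Proof of Theorem 4.1

In case (a), each entry of $\mathbb T_L(\omega)$ has modulus at most that of the same entry of $\mathbb T_L(0)$. This proves (a).

For (b), write $\omega=\varepsilon\hat\omega$ with $|\hat\omega|=1$, and set
$$T=T_1(\omega),\qquad A=\sum_tW^{(1)}_t,\qquad B=\sum_t(t\cdot\hat\omega)W^{(1)}_t.$$
For a real unit $x$ and a complex unit $y$, let $D(x,y)=\mathbb E[\log|x^\top Ty|-\log|x^\top Ay|]$. By (2), $\lambda(\omega)-\lambda(0)$ is the stationary average of $D$. All estimates below are uniform in $x,y,\hat\omega$.

**Step 1, linearization.** We have $T=A+i\varepsilon B+O(\varepsilon^2)$ in every $L^k$ with $k<\infty$, and $A+i\varepsilon B$ is regular with the same $\kappa$. Apply Hölder's inequality, with exponents $5$ and $5/4$, to
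$$\big|\log|z|-\log|z'|\big|\le\tfrac32|z-z'|^{2/3}\big(|z|^{-2/3}+|z'|^{-2/3}\big).$$
It follows that replacing $T$ by $A+i\varepsilon B$ changes $D$ by $O(\varepsilon^{4/3})$.

Choose $j,k$ maximizing $|x_j|$ and $|y_k|$, and rotate the phase of $y$ so that $y_k>0$. Write
$$\frac{x^\top Ay}{x_jy_k}=A_{jk}+w,\qquad\frac{x^\top By}{x_jy_k}=B_{jk}+b.$$
The pair $(w,b)$ is independent of $(A_{jk},B_{jk})$. Both $w$ and $b$ are linear combinations of the other entries, with coefficients of modulus at most $1$. The imaginary parts of these coefficients have modulus at most $C\zeta(y)$, because $2y_k|\operatorname{Im}y_{k'}|\le\zeta(y)$ for every $k'$.

Reflecting the kernel shows that $(A,B)\overset d=(A,-B)$. With $F_v(z)=\frac12\log|1+v^2/z^2|$, we obtain
$$D(x,y)=\mathbb E\,F_{\varepsilon(B_{jk}+b)}(A_{jk}+w)+O(\varepsilon^{4/3}).\tag{3}$$

**Step 2, the joint density.** Let $q$ be the density of $(A_{jk},B_{jk})$. We claim that $q$ has a modulus of continuity $\varpi$ independent of $\hat\omega$, and that for some $c_0>0$,
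$$q(z)\le ce^{-|z|/c},\qquad q\ge c_0\text{ on }[-c_0,c_0]^2.\tag{4}$$

Choose an axis on which the coordinate of $\hat\omega$ has modulus at least $1/\sqrt2$. The kernel contains two disjoint pairs of positions adjacent along this axis. Each pair contributes to $(A_{jk},B_{jk})$ the image of $p\otimes p$ under a linear map that is uniformly bounded, as is its inverse. The two resulting densities satisfy bounds of the form (4), and are uniformly continuous under translation in $L^1$. Their convolution therefore has all the claimed properties.

The contribution of the remaining weights has exponential tails and gives positive mass to each neighborhood of zero, uniformly in $\hat\omega$. Convolving with it preserves these properties.

**Step 3, the linear term.** For real $\eta$, complex $v$ and $S>0$,
$$\begin{gathered}\int_{\mathbb R}F_v(s+i\eta)\,ds=\pi(|\operatorname{Re}v|-|\eta|)_+,\\ \int_{\mathbb R}|F_v(s+i\eta)|\,ds\le c|v|,\qquad\int_{|s|>S}|F_v(s+i\eta)|\,ds\le\frac{c|v|^2}S.\end{gathered}\tag{5}$$
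The identity follows by factoring $z^2+v^2$ and using
$$\int_{-S}^S\log|s+z|\,ds=2S\log S-2S+\pi|\operatorname{Im}z|+o(1)\qquad(S\to\infty).$$
For the two bounds, scale to $|v|=1$. Then use local integrability of the logarithm, together with $|F_v(z)|\le|z|^{-2}$ for $|z|\ge2$.

Substituting $A_{jk}=-\operatorname{Re}w+\varepsilon s$ turns the expectation in (3) into
$$\varepsilon\,\mathbb E\iint q(-\operatorname{Re}w+\varepsilon s,\beta)\,F_{\beta+b}\big(s+i\operatorname{Im}w/\varepsilon\big)\,ds\,d\beta.$$
We now delete $\varepsilon s$ from the argument of $q$. Splitting at $|s|=\varepsilon^{-1/2}$ and using (4) and (5) bounds the error by
$$c\varepsilon\,\mathbb E\int\Big[\min\{\varpi(\sqrt\varepsilon),e^{-|\beta|/c}\}\,|\beta+b|+\sqrt\varepsilon\,e^{-|\beta|/c}|\beta+b|^2\Big]d\beta=o(\varepsilon).$$
Therefore
$$D(x,y)=\pi\varepsilon\,\mathbb E\int q(-\operatorname{Re}w,\beta)\Big(|\beta+\operatorname{Re}b|-\frac{|\operatorname{Im}w|}\varepsilon\Big)_+d\beta+o(\varepsilon).\tag{6}$$
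In particular, $-o(\varepsilon)\le D\le c\varepsilon$. This proves the upper bound of the theorem.

**Step 4, stationary directions are nearly real.** We claim that $\mathbb P(\zeta(y)\le e^H\varepsilon)\ge1/2$ for stationary $y$, with $H$ independent of $\omega$. For $C=1$, we have $\zeta=0$.

For $C\ge2$, we use the theorem of Guivarc'h and Raugi (1985). It applies to i.i.d. invertible real matrices with $\mathbb E\log_+\|A^{\pm1}\|<\infty$, whose support generates a strongly irreducible semigroup containing a matrix with a simple dominant eigenvalue. It states that
$$\lim_n n^{-1}\mathbb E\log\|\wedge^2(A_n\cdots A_1)\|<2\lambda(A).$$
Our $A$ has independent entries with bounded densities and exponential tails, which gives the moment condition. By (4), its support contains a positive multiple of every invertible matrix, which gives the other conditions.

By Lemma A.1(i), we can therefore fix a large $n$, and then a small $\gamma$, so that $\mathbb E\xi\le-1$ for all $y$. For this $n$, the moments of $\|P'-P\|/\varepsilon$ are bounded uniformly in $\omega$. Regularity then bounds $\mathbb E(\xi^2+\xi'^2)$, and Lemma A.2 proves the claim.

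**Step 5, the lower bound.** Suppose $\zeta(y)\le e^H\varepsilon$. With probability bounded below, all entries of $A$ other than $A_{jk}$ have modulus at most $c_0/(4C^3e^H)$. On this event, $|\operatorname{Re}w|\le c_0$ and $|\operatorname{Im}w|/\varepsilon\le c_0/4$. At least half of the interval $|\beta|\le c_0$ satisfies $|\beta+\operatorname{Re}b|\ge c_0/2$, so the integral in (6) is at least $c_0^3/4$.

The integral is always nonnegative. Averaging (6) and applying Step 4 gives $\lambda(\omega)-\lambda(0)\ge c\varepsilon-o(\varepsilon)$. ∎

### A.2 Proof of Theorem 4.2

From now on we set $K\sigma=1$, since rescaling shifts all rates equally. By (1), for a unit vector $y$,
$$Ty=\sqrt{\theta C}\,R\,(\mathbf e^\top y)\,\mathbf e+g.\tag{7}$$
In any real orthonormal basis, the coordinates of $g$ are i.i.d. centered complex Gaussians with $\mathbb E|g_i|^2=1$ and $\mathbb Eg_i^2=\tau:=\rho\,y^\top y$. In both parts of the theorem, the chain of directions turns out to be reversible.

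**(a)** Let $\omega=0$ and let $x$ be real. Put $x'=Tx/|Tx|$, $s=\mathbf e^\top x$ and $s'=\mathbf e^\top x'$. In polar coordinates, the transition density with respect to the uniform law is a constant times
$$e^{-\theta ms^2}\int_0^\infty t^{C-1}e^{-t^2/2+t\sqrt{\theta C}ss'}dt.$$
The integral is symmetric in $s,s'$. Hence the law $\nu_\theta$ with density $e^{\theta ms^2}/\Phi(\theta)$ is stationary, where $\Phi$ is the normalizing constant. The uniform law has $\mathbb Es^{2j}=(1/2)_j/(m)_j$, so
$$\Phi(\theta)=\sum_{j\ge0}\frac{(1/2)_j}{(m)_j}\frac{(\theta m)^j}{j!}.\tag{8}$$

Given $x$, the noncentral chi-square variable $|Tx|^2$ has the law of $\chi^2_{C+2J}$, where $J$ is Poisson with mean $\theta ms^2$. Averaging over $\nu_\theta$ gives the stated law of $J$. Now apply Lemma A.1(ii) and $\mathbb E\log\chi_k^2=\log2+\psi(k/2)$.

**(b)** If $|\rho|=1$, the matrix (1) is $G$ or $iG'$, so $\lambda(\omega)=\lambda(0)$. Let $|\rho|<1$. Relative to the standard circular Gaussian law, $z=Ty/\sqrt{1-|\tau|^2}$ has density
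$$(1-|\tau|^2)^m\exp\operatorname{Re}(\bar\tau z^\top z).\tag{9}$$
Integrating out $|z|$ gives the transition density from $y$ to $y'$:
$$(1-|\tau|^2)^m\big(1-\rho\operatorname{Re}(\overline{y^\top y}\;y'^\top y')\big)^{-C}.$$
The second factor is symmetric. Thus the law with density proportional to $(1-\rho^2|y^\top y|^2)^{-m}$ is stationary.

Averaging (9) over the phase of $z$ yields
$$(1-|\tau|^2)^m\sum_j\frac{|\tau|^{2j}|z^\top z|^{2j}}{4^j\,j!^2}.$$
This integrates to one for every $|\tau|<1$. Comparing coefficients shows that a standard circular $z$ has $\mathbb E|z^\top z|^{2j}=4^jj!(m)_j$. Dividing by $\mathbb E|z|^{4j}=4^j(m)_j(m+\frac12)_j$ gives $\mathbb E|y^\top y|^{2j}=j!/(m+\frac12)_j$ for uniform $y$.

The $j$-th term of the series is homogeneous of degree $4j$, and has mass $(1-|\tau|^2)^m(m)_j|\tau|^{2j}/j!$. Given $y$, the variable $|z|^2$ is therefore Gamma with shape $C+2J$, where $J$ has these masses. Averaging over stationary $y$ gives the stated law of $J$, and
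$$2\lambda(\omega)=\mathbb E\log(1-|\tau|^2)+\mathbb E\psi(C+2J).$$

Under the uniform law, $(1-|\tau|^2)^{-a}$ has mean $\sum_j(a)_j\rho^{2j}/(m+\frac12)_j$. Its logarithmic derivative at $a=m$ shows that, under the stationary law,
$$\mathbb E\log(1-|\tau|^2)=\psi(m)-\mathbb E\psi(m+J).$$
The formula now follows from $\psi(2a)=\log2+\frac12\psi(a)+\frac12\psi(a+\frac12)$ and $2\lambda(0)=\log2+\psi(m)$.

Finally, $\psi(a+\frac12)-\psi(a)$ is positive and strictly decreasing, while the law of $J$ increases with $|\rho|$ in likelihood-ratio order. ∎

### A.3 Proof of Theorem 4.3(a)

Let $\lambda_0(\theta)$ be the exponent of $\sqrt{\theta C}\,\mathbf e\mathbf e^\top+G$.

**Lemma A.3.** *As $C\to\infty$, we have $C^{-1}\log\Phi\to I$ locally uniformly on $[0,\infty)$. Locally uniformly on $(1,\infty)$,*
$$2\lambda_0(\theta)=\log(\theta C)+o(1),\qquad2\theta\lambda_0'(\theta)=1+o(1).$$

*Proof.* Let $\theta>1$. In (8), the factor $(1/2)_j/j!$ lies in $[1/(2j+1),1]$. The remaining factor has successive ratios $\theta m/(m+j)$. It peaks at $j_*=(\theta-1)m+O(1)$, where its logarithm is
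$$m\int_0^{\theta-1}\log\frac\theta{1+s}\,ds+O(1)=CI(\theta)+O(1).$$
For fixed $\delta>0$ and $|j-j_*|\ge\delta m$, it is at most $e^{-c(\delta)|j-j_*|}$ times its peak. Hence $\log\Phi=CI+O(\log C)$. Since $\Phi$ increases, $\Phi(0)=1$ and $I$ is continuous, the first claim follows.

Let $J$ have the law $(p_j)$ of Theorem 4.2(a). The same estimates show that $p_0$ is exponentially small, that $\psi(m+J)-\log(\theta m)\to0$ in $L^2$, and that $\mathbb E(J+1)^{-2}=O(m^{-2})$. This proves the second claim.

Put $f(j)=\psi(m+j)-\mathbb E\psi(m+J)$. Differentiation gives $2\theta\lambda_0'=\mathbb E[(m+J-1)f(J)]$. We also have
$$(m+j)p_{j+1}=\theta m\,p_j\Big(1-\frac1{2j+2}\Big),\qquad f(j+1)=f(j)+\frac1{m+j}.$$
Shifting the summation index therefore yields
$$2\theta\lambda_0'=(m-1)p_0f(0)+1-p_0-\theta m\,\mathbb E\frac{f(J)}{2J+2}.$$
This tends to $1$ by Cauchy–Schwarz. ∎

The next lemma controls how rarely the complex chain loses its alignment with $\mathbf e$.

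**Lemma A.4.** *Let $\theta>1$, $C\to\infty$ and $\omega\to0$. Put $\theta_1=\theta R^2$ and $V(X)=I(\theta_1(1-X^2))$. If $y$ is stationary for $T_1(\omega)$ and $X=|\mathbf e^\top y|$, then $\mathbb Ee^{CV(X)}=e^{o(C)}$.*

*Proof.* Fix $y$, and use (7) in a basis starting with $\mathbf e$. Set
$$U=|\mathbf e^\top Ty|/\sqrt C,\qquad Q=C^{-1}\sum_{i\ge2}|g_i|^2,\qquad u=\sqrt{\theta_1}X.$$
The variables $U,Q$ are independent, and the next state satisfies $1-X'^2=Q/(Q+U^2)$. We claim that
$$V(X')\le V(X)+I(Q)+\tfrac12(u-U)_+^2.\tag{10}$$

By monotonicity, it suffices to treat $U\le u$. We use the representation $2I(s)=\sup_{0\le a<1}\{as+\log(1-a)\}$. Given $a$, let $a_1=aQ/(Q+U^2)$ and $a_2=(a-a_1)/(1-a_1)$. Then $(1-a_1)(1-a_2)=1-a$ and $a_2Q=a_1U^2/(1-a_1)$. Hence
$$\begin{aligned}2V(X)+2I(Q)+(u-U)^2&\ge a_1(\theta_1-u^2)+a_2Q+(u-U)^2+\log(1-a)\\&=a\theta_1(1-X'^2)+\log(1-a)+\frac{((1-a_1)u-U)^2}{1-a_1}.\end{aligned}$$
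Dropping the square and taking the supremum over $a$ proves (10).

Each $|g_i|^2$ is a convex combination of two $\chi_1^2$ variables, so $\mathbb Ee^{a|g_i|^2/2}\le(1-a)^{-1/2}$. Chernoff's bound gives $\mathbb P(CI(Q)>s)\le e^{-s}$. The variable $\frac C2(u-U)_+^2$ obeys the same tail bound, since $\sqrt C(u-U)$ is at most a real projection of $g_1$. Thus, for fixed small $\delta>0$,
$$\mathbb E\big[e^{(1-\delta)C(V(X')-V(X))}\mid y\big]\le\delta^{-2}.\tag{11}$$

The function $V$ is Lipschitz. It decreases strictly until $X_*=\sqrt{1-1/\theta_1}$ and vanishes afterwards. Define
$$\mathcal F(X)=\exp\{(1-2\delta)CV(\max(X,\delta))\}.$$
For large $C$, we consider three cases.

1. If $X\ge X_*-\delta$, then (11) gives $\mathbb E[\mathcal F(X')\mid y]\le e^{O(\delta)C}$.

2. Suppose $\delta\le X\le X_*-\delta$. Uniformly in $y$, the difference $X'-u/\sqrt{1+u^2}$ tends to zero in probability, and $u/\sqrt{1+u^2}\ge X+c(\delta)$. So $V(X')\le V(X)-c(\delta)$ with probability $1-o(1)$. On the complementary event, apply Hölder's inequality and (11). This gives $\mathbb E[\mathcal F(X')\mid y]\le\mathcal F(X)/2$.

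3. If $X\le\delta$, then $\mathcal F(X)=\max\mathcal F$. Some real projection of $g_1$ has variance at least $1/2$, so the event $\{U\ge4\delta,\ Q\le2\}$ has probability at least $h=e^{-17\delta^2C}$. On this event $X'\ge2\delta$, and hence $\mathcal F(X')\le\mathcal F(X)/2$.

In all cases,
$$\mathbb E[\mathcal F(X')\mid y]\le(1-h/2)\mathcal F(X)+e^{O(\delta)C}.$$
Since $\mathcal F$ is bounded, stationarity gives $\mathbb E\mathcal F\le e^{O(\delta)C}$. Finally, $e^{CV}\le e^{O(\delta)C}\mathcal F$, and $\delta$ is arbitrary. ∎

**Separating the two terms.** As $\omega\to0$, we have $R=1-\frac{K^2-1}{24}|\omega|^2+O(|\omega|^4)$. Put
$$\vartheta=\theta R^2/\rho,\qquad r=\sqrt{(1-\rho)/\rho}\asymp|\omega|,\qquad A=\sqrt{\vartheta C}\,\mathbf e\mathbf e^\top+G.$$
By (1), $T_1(\omega)\overset d=\sqrt\rho\,(A+rZ)$, where $Z$ is an independent matrix of standard circular Gaussians. Both $A$ and $A+rZ$ are regular with an absolute constant. Let $\Delta=\lambda(A+rZ)-\lambda(A)$. Lemma A.3 gives
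$$\lambda(\omega)-\lambda(0)=\Delta+\tfrac12\log\rho+\lambda_0(\vartheta)-\lambda_0(\theta)=\Delta+\log R+o(|\omega|^2).$$
It remains to prove that $\Delta=re^{-CI(\theta)+o(C)}$.

Let $x\sim\nu_\vartheta$, which is stationary for $A^\top$. Independently, let $y$ be stationary for $A+rZ$, and put $w=x^\top Ay$. The scalar $z=x^\top Zy$ is standard circular and independent of $w$. Averaging (2) over its phase, by Jensen's formula, gives
$$\Delta=\mathbb E\log_+\frac{r|z|}{|w|}=\int_0^\infty\mathbb P(|w|\le s)\,e^{-s^2/r^2}\frac{ds}s.\tag{12}$$

Rotate the phase of $y$ so that $y=y_1+iy_2$, with $y_1,y_2$ real and orthogonal and $|y_1|\ge|y_2|$. Given $x,y$, the real and imaginary parts of $w$ are independent Gaussians. Their variances are $|y_j|^2$, and their means are $\alpha_j=\sqrt{\vartheta C}(\mathbf e^\top x)(\mathbf e^\top y_j)$, for $j=1,2$.

**Upper bound.** Use the density of $\operatorname{Re}w$, whose variance lies in $[1/2,1]$, and the Gaussian tail bound for $\operatorname{Im}w$. This gives
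$$\mathbb P(|w|\le s\mid x,y)\le2s\prod_{j=1}^2e^{-(|\alpha_j|-s)_+^2/2}\le2s\,e^{-(\alpha_1^2+\alpha_2^2)/2+s\sqrt{2\vartheta C}}.$$
Substituting into (12) and integrating over $s$ and $x$ yields
$$\Delta\le2\sqrt\pi\,r\,e^{\vartheta Cr^2/2}\;\frac{\mathbb E\,\Phi\big(\vartheta(1-|\mathbf e^\top y|^2)\big)}{\Phi(\vartheta)}.$$
Since $r\to0$ and $\vartheta,\theta_1\to\theta$, Lemmas A.3 and A.4 bound this by $re^{-CI(\theta)+o(C)}$.

**Lower bound.** We apply Lemma A.2 to $A$ and $A+rZ$, with $\varepsilon=r$, $\gamma=1$ and $n=\lceil\log^2C\rceil$.

Work in a basis starting with $\mathbf e$. The $2\times2$ minor of $A$ with row set $S$ and column set $S'$ has second moment
$$N_{SS'}=2+\vartheta C\,\mathbf 1\{1\in S\cap S'\}.$$
Distinct minors with the same rows are uncorrelated. Indeed, some column other than the first belongs to only one of them, and flipping its sign preserves the law of $A$. It follows that $\mathbb E\|\wedge^2P\|_F^2=\mathbf 1^\top N^n\mathbf 1$.

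The matrix $N$ is a sum of two symmetric rank-one matrices, with eigenvalues $C(C-1)$ and $\vartheta C(C-1)$. The squared cosine between their eigenvectors is $2/C$. Hence $\|N\|=(\theta+o(1))C^2$. Jensen's inequality and Lemmas A.1(i) and A.3 now give
$$\mathbb E\xi\le\tfrac n2\log(\theta C^2)-(n-1)\log(\theta C)+o(n)+O(\log C)=-\tfrac n2\log\theta+o(n).$$

Next, $\log|Py|$ is a sum of $n$ one-step terms, each of $L^2$ norm $O(\log C)$. Moreover, $\|\wedge^2P\|\le\prod_l\|A_l\|^2$ and $\|P'-P\|\le r\prod_l(\|A_l\|+\|Z_l\|)$ for $r\le1$. Thus Lemma A.2 applies with $H=O(n^2\log^2C)=o(C)$. Since $\zeta(y)=2|y_1||y_2|\ge|y_2|$, we obtain
$$\mathbb P(|y_2|\le e^Hr)\ge\tfrac12.$$

By Markov's inequality, the event $(\mathbf e^\top x)^2\le2/C$ has uniform measure at least $1/2$. Its $\nu_\vartheta$-measure is therefore at least $1/(2\Phi(\vartheta))$. When both events occur, $|\alpha_j|\le\sqrt{2\vartheta}\,|y_j|$, and so
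$$\mathbb P(|\operatorname{Re}w|\le r/2\mid x,y)\ge cr,\qquad\mathbb P(|\operatorname{Im}w|\le r/2\mid x,y)\ge ce^{-H},$$
with $c$ independent of $C$. Restricting (12) to $r\le s\le2r$ gives
$$\Delta\ge\frac{c\,r\,e^{-H}}{\Phi(\vartheta)}=re^{-CI(\theta)+o(C)}.\qquad∎$$

### A.4 Proof of Theorem 4.3(b)

Let $y$ be stationary. We treat together the case $|\rho|<1$ and the case $\omega=0$ with $y$ real. Using (7) in a basis starting with $\mathbf e$, put
$$S=\sqrt C\,\mathbf e^\top y,\qquad S'=\sqrt\theta RS+g_1,\qquad\Sigma=\sum_{i\ge2}|g_i|^2,\qquad\theta_1=\theta R^2.$$
Then $|Ty|^2=|S'|^2+\Sigma$. Given $y$, the variable $\Sigma$ is independent of $S'$ and is a convex combination of two $\chi^2_{C-1}$ variables. In particular, $\mathbb E[\Sigma^{-1}\mid y]\le1/(C-3)$. Stationarity gives
$$\mathbb E|S|^2\le\frac C{C-3}\,\mathbb E|S'|^2=\frac C{C-3}\big(\theta_1\mathbb E|S|^2+1\big).$$
Both second moments are thus at most $1/(1-\theta_1)+o(1)$.

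By the law of large numbers, the next direction $y'$ satisfies $\sqrt C\,\mathbf e^\top y'=S'+o(1)$ and $y'^\top y'=\rho\,y^\top y+o(1)$ in probability. If $|\rho|<1$, stationarity forces $\mathbb E|y^\top y|\to0$, so $\tau\to\tau_\infty:=0$ in probability. If $\omega=0$, then $\tau=\tau_\infty:=1$.

Every subsequential limit law of $S$, and hence of $S'$, is invariant under $S\mapsto\sqrt\theta RS+g$. Here $g$ is an independent centered Gaussian with $\mathbb E|g|^2=1$. Iterating this map shows that the limit has second moment $1/(1-\theta_1)$. Fatou's lemma gives the lower bound, and $\log(1+s)\le s$ gives the upper bound, in
$$C\,\mathbb E\log\big(1+|S'|^2/\Sigma\big)\longrightarrow\frac1{1-\theta_1}.$$

Given $y$, each $|g_i|^2$ has variance $1+|\tau|^2$. The fixed positive and negative moments of $\Sigma/C$ are uniformly bounded for large $C$, so Taylor expansion gives
$$\mathbb E\log\Sigma=\log(C-1)-\frac{1+\tau_\infty^2}{2C}+o(1/C).$$
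By Lemma A.1(ii),
$$C\big(2\lambda(\omega)-\log(C-1)\big)\longrightarrow\frac1{1-\theta_1}-\frac{1+\tau_\infty^2}2.$$
Subtracting the case $\omega=0$ proves the claim. ∎

### A.5 Proof of Corollary 4.4

Let $\theta>1$. If $M\ge e^{C(I(\theta)+\delta)}$, Theorem 4.3(a) shows that $(2\pi/M,0)$ grows faster than the fundamental frequency for large $C$.

For the other direction, suppose that for infinitely many $C$ there is a frequency with $|\omega|\ge e^{-C(I(\theta)-\delta)}$ and $\lambda(\omega)\ge\lambda(0)$. Pass to a convergent subsequence. Theorem 4.3(a) excludes the limit zero, so $R^2$ stays bounded away from $1$. By (7), for every vector $y$,
$$\mathbb E\begin{pmatrix}|\mathbf e^\top Ty|^2\\|Ty|^2\end{pmatrix}=C\begin{pmatrix}\theta R^2&1/C\\\theta R^2&1\end{pmatrix}\begin{pmatrix}|\mathbf e^\top y|^2\\|y|^2\end{pmatrix}.$$
Iterating and applying Jensen's inequality gives $2\lambda(\omega)\le\log(C\max\{1,\theta R^2\})+o(1)$. This contradicts $2\lambda(0)=\log(\theta C)+o(1)$.

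For $\theta<1$, apply Theorem 4.3(b) at $(2\pi/M,0)$ with $M\ge3$. The limit tends to $1/2$ as $M\to\infty$. It is always at least $\frac32-\frac1{1-\theta}$, which is positive when $\theta<1/3$. ∎
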